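# What does a tree of convex boosters pay for label noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour, Nock and Williamson showed that a convex booster can be fast but defeated by label noise when it learns linear separators, or noise tolerant but exponentially slow when it learns decision trees. They suggest composing boosters recursively. We analyse the composition that promises both advantages: a tree whose splits are thresholds of boosted linear scores. On data with margin $\gamma$ and no noise, it needs one split. Under symmetric noise of any fixed rate, and for any smooth strictly proper loss, it needs $\exp\Theta(\gamma^{-1}\ln(1/\gamma))$ splits in the worst case when thresholds maximise the edge. It needs $\exp\Theta(\gamma^{-1}\ln\ln(1/\gamma))$ splits when they maximise an impurity decrease, such as Gini's or the entropy's. Recursion thus improves the $\exp O(\gamma^{-2})$ rate of trees, and we determine by how much.

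## 1 Introduction

Long and Servedio [9] proved that any amount of symmetric label noise can reduce a convex booster to a fair coin. Mansour, Nock and Williamson [10] traced this failure to the linear model: on the same data, their algorithm ModaBoost reaches Bayes' rule when it grows a decision tree. The repair is expensive. At constant error and edge $\gamma$, their rate is $O(\gamma^{-2})$ for linear separators and $\exp O(\gamma^{-2})$ for trees. Their paper closes by proposing recursive calls to the booster, and by asking whether other relevant triples (algorithm, loss, model) break down as badly as Long and Servedio's.

Their example of recursion puts trees inside a linear combination. To get speed and tolerance together, the opposite nesting is the natural one. The tree goes outside to absorb the noise, and a linear booster goes inside to supply strong splits. Variants of this architecture are in use [11, 12].

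*Our first contribution* is a breakdown of this triple. For each loss and noise rate, we construct separable data, in dimension polynomial in $1/\gamma$, on which the tree stays close to a fair coin for exponentially many splits. The model class cannot be blamed, because it contains Bayes' rule as a tree with two leaves.

*Our second contribution* is a matching boosting rate, valid under noise. Together, the two results give the last two rows of the table.

| Splits | Worst-case number of splits at constant error |
|---|---|
| weak hypotheses [8, 10] | $\exp\Theta(\gamma^{-2})$ |
| linear boosters, no noise | $1$ |
| linear boosters, noise, largest edge | $\exp\Theta(\gamma^{-1}\ln(1/\gamma))$ |
| linear boosters, noise, largest impurity decrease | $\exp\Theta(\gamma^{-1}\ln\ln(1/\gamma))$ |

As in [9, 10], the learner sees the whole distribution, so generalisation plays no role. Sections 2 and 3 define the setting and the algorithm. Section 4 gives the lower bound, Section 5 gives the rate, and Section 6 concludes. The Appendix discusses earlier work and contains the proofs.

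## 2 Definitions and setting

**Losses.** A proper loss is described by its concave Bayes risk $\underline L$ and its link $\psi=-\underline L'$. We assume throughout:

> **LOSS.** $\underline L$ is continuous on $[0,1]$, and $\psi$ is $C^1$ on $(0,1)$ with $\psi'\ge\kappa>0$.

This is the assumption of [10, Theorem 1], with continuity of $\psi'$ added. It covers the log, square and Matusita losses and does not require symmetry. Let $A(z)=\sup_{u\in[0,1]}\{uz+\underline L(u)\}$. Its derivative $\sigma=A'$ is the inverse of $\psi$, extended by $0$ and $1$ outside the range of $\psi$. It is $1/\kappa$-Lipschitz. The convex surrogate of a score $z$ on a label $y\in\{0,1\}$ is $A(z)-yz$.

**Data.** A dataset is a finitely supported distribution $\mu$ on $[-1,1]^n$ with clean labels $y(x)\in\{0,1\}$. The coordinates are the weak hypotheses. The dataset has *margin* $\gamma$ if some linear function $p$, with coefficients of $\ell_1$ norm at most $1$, satisfies
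$$\gamma\le(2y(x)-1)\,p(x)\le1$$
on the support. Labels are flipped with probability $\eta\in(0,1/2)$, so the learner sees the posterior $\pi=\eta+(1-2\eta)y$. *Error* always refers to the clean labels.

**Fits.** A *region* $W$ is a nonempty subset of the support, and its *rate* is $u_W=\mathbb E[\pi\mid W]$. Let
$$\Phi_W(h)=\mathbb E[A(h)-\pi h\mid W].$$
Since $z\mapsto A(z)-\pi z$ is coercive, $\Phi_W$ has a minimiser $h_W$ among affine functions. We call $h_W$ the *fit* and $s_W=\sigma(h_W)$ the *estimate* of $W$. Fits are characterised by
$$\mathbb E[(\pi-s_W)\,v\mid W]=0\quad\text{for every affine }v.\tag{1}$$
In boosting terms, every coordinate and the constant have zero edge, so the weak learner is exhausted. By (1) and the smoothness of $A$, every affine $h$ satisfies
$$\Phi_W(h)-\Phi_W(h_W)=\mathbb E[A(h)-A(h_W)-s_W(h-h_W)\mid W]\ \ge\ \tfrac\kappa2\,\mathbb E[(\sigma(h)-s_W)^2\mid W].\tag{2}$$
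In particular, $s_W$ is unique on $W$.

## 3 Trees of boosters and a two-leaf paradox

A threshold $t$ splits $W$ into a left child $\{s_W\le t\}$ and a right child $\{s_W>t\}$, both required to be nonempty. If $\alpha$ is the conditional probability of the right child, put
$$\mathrm{cov}=\mathrm{Cov}(\pi,\mathbf 1_{s_W>t}\mid W),\qquad \Gamma=\frac{\mathrm{cov}^2}{\alpha(1-\alpha)}.$$
Thus $\Gamma$ is the variance of the children's rates. We consider two rules for choosing $t$, each with any fixed tie-breaking.

* **Edge rule.** Maximise $|\mathrm{cov}|$. The normalised edge of the split in ModaBoost is $|\mathrm{cov}|/(2u_W(1-u_W))$, so this is the weak learner of largest edge.
* **Impurity rule.** Maximise the decrease of an impurity $G$ that is $C^2$ on $(0,1)$ with $G''<0$. Gini's criterion, the entropy and Matusita's criterion all qualify. All rates lie in $[\eta,1-\eta]$, so by Taylor's theorem the decrease is within constant factors of $\Gamma$.

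A *tree of boosters* starts with the whole support as its only leaf. It repeatedly picks a leaf $W$ and splits it at the threshold of $s_W$ chosen by the rule. We write $\Gamma_W$ for the value of $\Gamma$ at this threshold. Growth is *best-first* if it always picks a splittable leaf maximising $\mu(W)\Gamma_W$. Leaves predict their majority label, which is the same with and without noise.

Without noise, the booster at the root separates the data [10, Theorem 1], and both rules select the perfect split. With noise, the tree that splits once on the sign of $p$ still represents $\pi$ exactly. The loss is proper, every inner problem is solved exactly, and every threshold is optimal for its rule. Yet the resulting tree can be enormous. Define
$$\lambda(\gamma)=\begin{cases}\ln(1/\gamma)&\text{for the edge rule,}\\ \ln\ln(1/\gamma)&\text{for an impurity rule.}\end{cases}$$

## 4 Noise makes the recursion exponential

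**Theorem 1.** *Fix a loss satisfying* LOSS*, a rule, and $\eta,\varepsilon\in(0,1/2)$. There is $c>0$ such that, for all small enough $\gamma$, some dataset with margin $\gamma$ and dimension $O(\gamma^{-9/8})$ has the following property. Every tree of boosters with at most*
$$\exp\big(c\,\lambda(\gamma)/\gamma\big)$$
*splits, grown in any order, has error greater than $\varepsilon$. This remains true if each leaf predicts with an arbitrary function of its own estimate.*

Proof in Appendix, Section II.1. Note that $\varepsilon$ may be arbitrarily close to $1/2$, and $\eta$ arbitrarily small.

As in [9], a few overconfident points of large margin cancel the edge of the true separator. Here they must do so at exponentially many nodes at once, and no threshold may be tempted to cut them off. We hide them among points with the same score and the opposite label. This camouflage increases the loss, so an exact fit accepts it only in exchange for useful information elsewhere. We spread that information over $\Theta(\ln(1/\gamma))$ scales, so that no single threshold collects much of it. Both rules then prefer an unbalanced, nearly useless split, and both children inherit the same configuration.

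## 5 The recursion does beat the tree rate

**Theorem 2.** *Fix a loss satisfying* LOSS*, a rule, and $\eta,\varepsilon\in(0,1/2)$. There is $C>0$ such that, for all small enough $\gamma$ and every dataset with margin $\gamma$, the best-first tree of boosters has error at most $\varepsilon$ within*
$$\exp\big(C\,\lambda(\gamma)/\gamma\big)$$
*splits. The algorithm uses no knowledge of $\eta$, $\gamma$ or $\varepsilon$.*

Proof in Appendix, Section II.3. The usual analysis of trees bounds the progress made by each split. For the edge rule, our bound of that kind is $\Gamma_W=\Omega(\gamma^2)$, which only recovers the rate of [10]. The improvement comes from a constraint on the shape of the tree.

Call a region *active* if each clean class has conditional probability greater than $\varepsilon/2$ in it. Let $\mathcal T$ be the tree of boosters obtained by splitting active leaves until none remains.

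**Lemma 3.** *In the setting of Theorem 2, follow $x\sim\mu$ down $\mathcal T$.*

1. *The expected length of its path is $O(\gamma^{-2})$ for the edge rule, and $O(\gamma^{-1}\ln(1/\gamma))$ for an impurity rule.*
2. *For both rules, the expected number of steps into the lighter child is $O(1/\gamma)$.*

Proof in Appendix, Section II.2. The idea behind the second part is as follows. Every fit is very confident on an $\Omega(\gamma)$ fraction of its region. A left step followed by a right step discards the confident points on both sides, so the next fit must create new ones. By (2), this lowers the surrogate risk by $\Omega(\gamma)$, which can happen only $O(1/\gamma)$ times. The factor $\lambda(\gamma)$ is the cost of describing where along the path each light step occurs.

## 6 Discussion and conclusion

Theorem 1 answers the closing question of [10] with a triple whose model contains Bayes' rule. It also gives a formal instance of their view that parameterisation is at fault. An affine function is trained as a posterior estimate and then used as a split. The two purposes agree without noise and conflict under noise. Theorem 2 shows that the conflict is never fatal, and that it still leaves a nearly quadratic saving in the exponent.

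Three limits should be kept in mind. The bounds are tight in $\gamma$ only, as we have not optimised the dependence on $\varepsilon$ or $\eta$. The hard dataset depends on the loss and the noise rate, as in [9], and also on the rule. Finally, both theorems concern exact fits, and the lower bound uses exact ties between scores. Inner boosters that are stopped early or regularised are not covered.

# Appendix

## I What earlier papers say

**Trees as boosters.** Kearns and Mansour [8] introduced the analysis by impurity decrease. They also observed that trees of weak hypotheses can need size $\exp\Omega(\gamma^{-2})$. Blanc, Lange, Malik and Tan [2] obtain size $\exp O(\gamma^{-2}\varepsilon^{-2})$ under adversarial noise of rate $O(\varepsilon\gamma)$. We use the link between covariance and impurity decrease from these two papers.

**Lower bounds for greedy trees.** Those of [3, 4] concern splits on single variables. The oblique trees of [5] choose the hyperplane by optimising the impurity itself, which would solve our instances in one step. We know of no earlier exponential lower bound when the hyperplane comes from a convex fit.

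**Polynomial alternatives.** The learning problem itself is not hard. Kalai and Servedio [7] boost under noise with branching programs. Diakonikolas, Gouleakis and Tzamos [6] use a decision list of $\tilde O(1/(\gamma\varepsilon))$ convex fits, with a loss tuned to the noise rate and thresholds that peel off confident points.

**Borrowed ideas.** The anchor in Section II.1 plays the role of the large-margin example of [9]. Weighting errors by the margin (Lemma A) and averaging over thresholds (Lemma B) have counterparts in [6]. The logarithm in Lemma B is the familiar loss from rounding a vector to a set, as in [1]. Lemma C telescopes Bregman divergences, as the proof of [10, Theorem 1] does.

## II Supplementary material on proofs

Asymptotic notation refers to $\gamma\to0$. Constants depend only on the loss, the rule, $\eta$ and $\varepsilon$.

### II.1 Proof of Theorem 1

We first prescribe a tree and a score at each of its nodes. We then construct coordinates for which these scores are the fits.

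Fix $\delta\in(0,1/16]$ with $1/2-6\delta>\varepsilon$. Let $d=\delta\min\{\eta,1-2\eta\}$, and let $\Lambda$ be the maximum of $\psi'$ on $[d/2,3/4]$. Put
$$\beta=\sqrt\gamma,\qquad N=\lceil\tfrac18\log_2(1/\gamma)\rceil,\qquad t_i=d\,2^{-i},\qquad a=\begin{cases}\gamma^{1/8}&\text{(edge rule)},\\ N^{-1/2}&\text{(impurity rule)}.\end{cases}$$
For small $\gamma$ we have $\gamma^{1/8}\le a=o(1)$, $\beta=o(t_N)$ and $\ln(1/a)=\Theta(\lambda(\gamma))$. Every prescribed split will send a fraction $a$ of its region to the right.

**Step 1: types.** Each node will carry a state $w$ with $|w-1/2|\le2d$. Each point has a type $i$. A type has a mass $m_i$, a coefficient $\omega_i$, a mean estimate $e_i(w)$ and a rate
$$\pi_i(w)=e_i(w)+\omega_i\,(w-d).$$

| type | $m_i$ | $\omega_i$ | $e_i(w)$ | $\pi_i(w)$ |
|---|---|---|---|---|
| bulk, $0$ | the remainder | $\omega_0$ | $w$ | $w+O(\gamma^{7/8})$ |
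| rung $i=1,\dots,N$ | $K\gamma4^i/N$ | $-t_i$ | $w-t_i$ | $w-t_i(1+w-d)$ |
| anchor, $\circ$ | $8\gamma/\eta$ | $1$ | $d$ | $w$ |
| knob, $*$ | $m_*$ | $1$ | $(1-a)\gamma+a(w+\beta)$ | $w-d+o(1)$ |

Here $K=(1+8\Lambda/\eta)/(\kappa d^2)$. The mass $m_*\in(0,\gamma^2]$ is small enough that $\psi(3/4)-\gamma/m_*\le\psi(\gamma)$. The coefficient $\omega_0$ is defined by
$$\sum_i m_i\omega_i=0,\tag{3}$$
where sums without limits run over all types. Over the rungs,
$$\sum_{i=1}^Nm_it_i^2=Kd^2\gamma,\qquad\sum_{i=1}^Nm_it_i=O(\gamma^{7/8}),\qquad\sum_{i=1}^Nm_i=O(\gamma^{3/4}).$$
Hence $m_0=1-o(1)$ and $\omega_0=O(\gamma^{7/8})$. Each $\pi_i$ is affine with slope at least $1/2$, and its values lie within $4d$ of $1/2$. The clean rate
$$q_i(w)=\frac{\pi_i(w)-\eta}{1-2\eta}$$
is therefore within $4\delta$ of $1/2$, and in particular lies in $[1/4,3/4]$.

**Step 2: scores.** Fix $w$ with $|w-1/2|\le d$. Every point going right gets the score $z_R=\psi(w+\beta)$. For points going left, define $g_i$ by
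$$(1-a)g_i+a(w+\beta)=e_i(w).$$
Then $g_*=\gamma$, each rung has $g_0-g_i=t_i/(1-a)$, and
$$2\gamma<d/2<g_\circ<g_1<\dots<g_N<g_0<w+\beta<3/4.\tag{4}$$
A left-going point of type $i\ne*$ gets the score $z_i=\psi(g_i)$. Define $z_*$ by
$$\sum_im_i\omega_iz_i=0.\tag{5}$$
Subtracting $z_0$ times (3) gives
$$m_*(z_0-z_*)=\sum_{i=1}^Nm_it_i(z_0-z_i)-m_\circ(z_0-z_\circ).$$
The right side is $O(\gamma)$ and is at least $\kappa Kd^2\gamma-8\Lambda\gamma/\eta=\gamma$. By the choice of $m_*$, this implies $z_*\le\psi(\gamma)$.

For $z'\le\psi(\gamma)$, let $z''=\psi(2\gamma-\sigma(z'))\in[\psi(\gamma),\psi(2\gamma)]$. The mean $(z'+z'')/2$ is continuous in $z'$. It equals $\psi(\gamma)$ at $z'=\psi(\gamma)$ and tends to $-\infty$ with $z'$. Choose $z'$ so that this mean is $z_*$.

A left-going knob gets the score $z'$ or $z''$ according to a fair coin. Its mean score is $z_*$, and its mean estimate is $g_*$. The covariance of its score and its estimate is
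$$\xi=(\sigma(z'')-\gamma)(z''-z_*)\in[0,\gamma(z_0-z_*)],$$
so $m_*\xi=O(\gamma^2)$.

**Step 3: the change of state.** We seek a root $J=J(w)$ of
$$F(J)=\sum_im_i(z_R-z_i)\big(\pi_i(w+J)-w-\beta\big)-\frac{1-a}{a}\,m_*\xi.$$
Let $B$ be a constant and let $J\in[0,B\beta]$. The terms other than the bulk's are as follows.

* Rung $i$ contributes $-\Theta(m_it_i^2)$, since $\beta=o(t_i)$. The rungs total $-\Theta(\gamma)$.
* The knob contributes $-\Theta(\gamma)$, since $m_*(z_R-z_*)=\Theta(\gamma)$ and the other factor is $-d+o(1)$.
* The anchor and the term in $\xi$ contribute $o(\gamma)$.

For small $\gamma$, the constants in these $\Theta(\cdot)$ do not depend on $B$. The bulk contributes $m_0(z_R-z_0)\,b$, where $z_R-z_0=\Theta(\beta)$ and
$$b=\pi_0(w+J)-w-\beta=J-\beta+O(\gamma^{7/8}).$$
Thus $F(0)<0<F(B\beta)$ for a large constant $B$, and a root exists. At the root, $b=\Theta(\beta)$ and $J=\Theta(\beta)$, uniformly in $w$. Moreover,
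$$\sum_im_i\big(\pi_i(w+J)-w-\beta\big)=m_0b+O(\gamma^{7/8})>0.\tag{6}$$

**Step 4: the distribution.** Assign states to strings over $\{\mathsf L,\mathsf R\}$ by
$$w_\emptyset=\tfrac12,\qquad w_{\nu\mathsf R}=w_\nu+J(w_\nu),\qquad w_{\nu\mathsf L}=w_\nu-\tfrac a{1-a}J(w_\nu).$$
Stop at $\nu$, and call it *terminal*, if $|w_\nu-1/2|>d$ or $|\nu|=k$, with $k$ chosen below. Proper prefixes of terminal strings are *internal*. All states are within $2d$ of $1/2$.

Draw letters independently with $\Pr[\mathsf R]=a$ until a terminal string $\tau$ is reached. The state is a martingale whose increments have variance at most $C_1a\gamma$, for a constant $C_1$. Take $k=\lfloor\delta d^2/(C_1a\gamma)\rfloor$. Chebyshev's inequality applied to $w_\tau$ gives the first of
$$\Pr[|\tau|<k]\le\delta,\qquad ka=\Theta(1/\gamma),\qquad k=O(\gamma^{-9/8}).\tag{7}$$

Independently of $\tau$, draw a type $i$ with probability $m_i$, and draw $k$ fair coins, one per depth. Then draw $y=1$ with probability $q_i(w_\tau)$. Let $W_\nu$ be the event that $\tau$ extends $\nu$. Conditionally on $W_\nu$, the types still have masses $m_i$. Since $\pi_i$ is affine, we also have $\mathbb E[\pi\mid i,W_\nu]=\pi_i(w_\nu)$.

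For internal $\nu$, let $h_\nu$ be the score of Step 2 at state $w_\nu$. It is defined on $W_\nu$ by the type, the next letter and the coin of depth $|\nu|$. Let
$$r_\nu=(\pi-\sigma(h_\nu))\mathbf 1_{W_\nu},$$
and write $r\perp v$ for $\mathbb E[rv]=0$.

**Step 5: orthogonality.** By construction,
$$\mathbb E[r_\nu\mid i,W_\nu]=\pi_i(w_\nu)-e_i(w_\nu)=\omega_i(w_\nu-d).\tag{8}$$
We establish five facts.

(a) $r_\nu\perp1$. This follows from (8) and (3).

(b) $r_\nu\perp h_\nu$. Write $w=w_\nu$. Conditioning on the next letter and using (8),
$$\mathbb E[r_\nu h_\nu\mid i,W_\nu]=\omega_i(w-d)z_i+a\big(\pi_i(w+J)-w-\beta\big)(z_R-z_i)-(1-a)\xi\,\mathbf 1_{i=*}.$$
By (5), the average over types is $aF(J)=0$.

(c) $r_{\nu'}\perp h_\nu$ whenever the internal string $\nu'$ strictly extends $\nu$. Given the type and $W_{\nu'}$, the score $h_\nu$ depends only on a coin that is independent of $r_{\nu'}$. Its mean is $z_i$ if $\nu'$ extends $\nu\mathsf L$, and $z_R$ otherwise. Now use (8), with (5) in the first case and (3) in the second.

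(d) $r_\nu\not\perp\mathbf 1_{W_{\nu\mathsf R}}$. This is (6).

(e) There is a function $p$ with $\gamma\le(2y-1)p\le1$ and $r_\nu\perp p$ for every internal $\nu$. To see this, on type $i$ set
$$p=\frac{M_i^+}{q_i(w_\tau)}\ \text{ if }y=1,\qquad p=-\frac{M_i^-}{1-q_i(w_\tau)}\ \text{ if }y=0,$$
with constants $M_i^\pm\in[\gamma,1/4]$. The bounds on $p$ then hold. Averaging first over $y$ gives
$$\mathbb E[r_\nu p\mid i,W_\nu]=M_i^+\big(1-\eta-e_i(w_\nu)\big)+M_i^-\big(e_i(w_\nu)-\eta\big).$$
For the anchor, take $M_\circ^+=\gamma$ and $M_\circ^-=1/4$. Since $e_\circ=d$, its term does not depend on $\nu$ and lies in $[-\eta/4,-\eta/8]$. Weighted by $m_\circ$, it lies in $[-2\gamma,-\gamma]$.

For every other type, take $M_i^+=M_i^-=M_i$. The term is then $(1-2\eta)M_i$, again independent of $\nu$. Put $M_i=\gamma$ for the rungs and the knob, and choose $M_0$ so that the weighted total vanishes. Then $\sum_{i\neq\circ}m_iM_i$ is at least $\gamma$ and is $O(\gamma)$. Hence $\gamma\le M_0=O(\gamma)$, as required.

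**Step 6: coordinates.** For each depth $j<k$, start from
$$v_j=\sum_{\nu\text{ internal},\ |\nu|=j}h_\nu\mathbf 1_{W_\nu}.$$
By (b) and (c), $v_j\perp r_{\nu'}$ whenever $|\nu'|\ge j$.

Now visit the internal strings $\nu$ with $|\nu|<j$ in order of decreasing length. At each one, use (d) to add to $v_j$ the multiple of $\mathbf 1_{W_{\nu\mathsf R}}$ that makes $v_j\perp r_\nu$. This indicator is constant on $W_{\nu'}$ for every other internal $\nu'$ with $|\nu'|\ge|\nu|$. By (a), the relations already obtained are preserved. At the end, $v_j$ is orthogonal to every $r_\nu$, and $v_j-h_\nu$ is constant on $W_\nu$ whenever $\nu$ is internal of length $j$.

Let $x=(p,v_0,\dots,v_{k-1})$, with each $v_j$ rescaled into $[-1,1]$. The first coordinate determines the label and witnesses margin $\gamma$. The dimension is $k+1$.

Each $h_\nu$ is an affine function of $x$ on $W_\nu$, and by (4) it determines the next letter. By induction, membership in $W_\nu$ depends only on $x$, so $W_\nu$ is a region. Since $r_\nu$ is orthogonal to every affine function, (1) gives $s_{W_\nu}=\sigma(h_\nu)$.

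**Step 7: the rule follows the letters.** At an internal $\nu$, the split into $W_{\nu\mathsf L}$ and $W_{\nu\mathsf R}$ is a threshold split, by (4). It has
$$\mathrm{cov}=a\sum_im_i\big(\pi_i(w+J)-\pi_i(w)\big)\ge aJ/2=\Omega(a\sqrt\gamma),\qquad\Gamma=\Omega(a\gamma).$$

For any other threshold, the left child $S$ consists of left-going points outside the bulk. It collects them in the order knob, anchor, rung $1$, rung $2$, and so on, and its conditional probability $P$ is $o(1)$. Both $u_{W_\nu}$ and $w_{\nu\mathsf L}$ equal $w+O(\beta)$. The rate of a part of $S$ therefore differs from $u_{W_\nu}$ by $O(1)$ for the knob, by $O(\beta)$ for the anchor, and by $O(t_i)$ for rung $i$. There are two cases.

* If $S$ contains no rung, then $|\mathrm{cov}|=O(\gamma^{3/2})$. Cauchy–Schwarz gives $\Gamma=O(m_*+m_\circ\beta^2)=O(\gamma^2)$.
* If the last rung in $S$ is $j$, then $|\mathrm{cov}|=O(\gamma2^j/N)$ and $P=\Omega(\gamma4^j/N)$. Hence $\Gamma=O(\gamma/N)$.

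Every competing threshold thus has $|\mathrm{cov}|=O(\gamma^{7/8})$ and $\Gamma=O(\gamma/N)$. For the edge rule, $a\sqrt\gamma=\gamma^{5/8}$. For an impurity rule, $a\gamma=\gamma/\sqrt N$. In both cases the prescribed split is the unique optimum once $\gamma$ is small.

**Step 8: counting.** Call $\tau$ *long* if it has length $k$ and at least $ka/2$ letters $\mathsf R$. By (7) and Chebyshev's inequality for the binomial law, $\tau$ is long with probability at least $1-\delta-4/(ka)\ge1-2\delta$. Each long string has probability at most $a^{ka/2}$.

Consider a tree of boosters with at most $\delta a^{-ka/2}=\exp\Omega(\lambda(\gamma)/\gamma)$ leaves. By Step 7, it follows the prescribed tree down to the terminal strings. The long strings whose regions are nodes of this tree have total probability at most $\delta$. So its leaves of the form $W_\nu$, with $\nu$ internal, carry mass at least $1-3\delta$.

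On such a leaf, a function of the estimate is constant on the bulk points that share a next letter. Their clean rate is within $4\delta$ of $1/2$. The error is therefore at least
$$(1-3\delta)\,m_0\,(1/2-4\delta)\ge1/2-6\delta>\varepsilon.\qquad\blacksquare$$

### II.2 Proof of Lemma 3

Let $\theta=(1-2\eta)\varepsilon/6$. A region is active exactly when $u_W\in(\eta+3\theta,\,1-\eta-3\theta)$.

**Lemma A.** *Every region satisfies $\Pr[s_W\notin(\eta+\theta,1-\eta-\theta)\mid W]\ge\theta\gamma$.*

*Proof.* Checking both labels shows that $(\pi-s_W)p=(|y-s_W|-\eta)|p|$. By (1), this quantity has mean zero on $W$. It is at least $\theta\gamma$ when $s_W$ lies in the interval, and at least $-1/2$ otherwise. The probability $P$ in the statement thus satisfies $(1-P)\theta\gamma\le P/2$, which gives $P\ge\theta\gamma$. ∎

Put
$$\mathrm{tail}(W)=\Pr\big[s_W\notin[\eta+2\theta,1-\eta-2\theta]\ \big|\ W\big].$$
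By Lemma A, $\mathrm{tail}(W)\ge\theta\gamma$.

**Lemma B.** *In an active region $W$, some threshold has $\mathrm{cov}=\Omega(\mathrm{tail}(W))$, and some threshold has $\Gamma=\Omega(\mathrm{tail}(W)/\ln(1/\gamma))$.*

*Proof.* Condition on $W$ and drop the index. Let $\bar h$ be $h$ clipped to $[\psi(\eta),\psi(1-\eta)]$. Put $Y=\bar h-\psi(u)$ and $V=\mathbb EY^2$. Let $I$ be the clipping interval shifted by $-\psi(u)$, and let $D$ be its length. On the tail event $|Y|\ge\kappa\theta$, so $V\ge\kappa^2\theta^2\,\mathrm{tail}(W)$.

Since $\pi\in[\eta,1-\eta]$, we have $(\pi-s)(h-\bar h)\le0$ pointwise. Applying (1) to $h-\psi(u)$ then gives $\mathbb E[(\pi-s)Y]\ge0$. Also $(s-u)Y\ge Y^2/\Lambda'$, where $\Lambda'$ is the maximum of $\psi'$ on $[\eta,1-\eta]$. Therefore
$$\int_I\mathrm{Cov}(\pi,\mathbf 1_{Y>t})\,dt=\mathbb E[(\pi-u)Y]\ge\mathbb E[(s-u)Y]\ge V/\Lambda'.\tag{9}$$
For $t$ in the interior of $I$, the event $\{Y>t\}$ is a threshold event of $s$. Some threshold thus has $\mathrm{cov}\ge V/(\Lambda'D)$, which proves the first claim.

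Let $\Gamma^*$ be the largest $\Gamma$ over thresholds. Let $f(t)=\Pr[Y>t]$ for $t\ge0$ and $f(t)=\Pr[Y\le t]$ for $t<0$. The integrand in (9) is at most $\sqrt{\Gamma^*f(t)}$. Furthermore,
$$\int_I(|t|+\sqrt V)f(t)\,dt=\frac V2+\sqrt V\,\mathbb E|Y|\le\frac{3V}2,\qquad\int_I\frac{dt}{|t|+\sqrt V}\le2\ln\Big(1+\frac D{\sqrt V}\Big).$$
By Cauchy–Schwarz, $(V/\Lambda')^2\le3\Gamma^*V\ln(1+D/\sqrt V)$. Since $V=\Omega(\gamma)$, the second claim follows. ∎

**Lemma C.** *Mark any set of nodes of $\mathcal T$ that includes the root. For a marked $W$ other than the root, let $W^\uparrow$ be its nearest marked proper ancestor. Then, summing over these $W$,*
$$\sum_W\mathbb E\big[(s_W-s_{W^\uparrow})^2\mathbf 1_W\big]=O(1).$$

*Proof.* Let $\phi_W=A(h_W)-\pi h_W$. By (2), the term of $W$ is at most $(2/\kappa)\,\mathbb E[(\phi_{W^\uparrow}-\phi_W)\mathbf 1_W]$. These differences telescope along the path of each point. At the root, $\mathbb E\phi_W\le A(0)$. At every node, $\phi_W\ge\underline L(\pi)\ge\min\{\underline L(0),\underline L(1)\}$. ∎

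**Part 1.** By Lemma B, every active region can be split, so $\mathcal T$ is well defined and finite. Using $\Gamma\ge4\,\mathrm{cov}^2$ for the edge rule, Lemma B shows that every active $W$ satisfies
$$\Gamma_W=\begin{cases}\Omega(\mathrm{tail}(W)^2)&\text{(edge rule)},\\ \Omega(\mathrm{tail}(W)/\ln(1/\gamma))&\text{(impurity rule)}.\end{cases}\tag{10}$$
The law of total variance gives, for any tree,
$$\sum_{W\text{ internal}}\mu(W)\Gamma_W\le\mathrm{Var}(\pi)\le1/4.\tag{11}$$
The expected path length is $\sum_{W\text{ internal}}\mu(W)$. Part 1 follows from (10), (11) and $\mathrm{tail}(W)\ge\theta\gamma$.

**Part 2.** We must bound the sum, over internal nodes, of the mass of the lighter child. For both rules, (10) gives $\Gamma_W=\Omega(\gamma\,\mathrm{tail}(W))$. Hence
$$\sum_{W\text{ internal}}\mu(W)\,\mathrm{tail}(W)=O(1/\gamma).\tag{12}$$

Call an internal node $W$ *central* if $s_W\le1-\eta-2\theta$ on its left child and $s_W\ge\eta+2\theta$ on its right child. If $W$ is not central, one of its children lies inside the tail event. By (12), such nodes contribute $O(1/\gamma)$. Central nodes with no central proper ancestor are disjoint, so they contribute at most $1$.

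Let $W$ be any other central node, and let $W^-$ be its nearest central proper ancestor. Let $W^+$ be the right child of $W$ if $W$ lies in the left subtree of $W^-$, and the left child otherwise. The contribution of $W$ is at most $\mu(W^+)$.

On $W^+$, one of $s_{W^-}$ and $s_W$ is at most $1-\eta-2\theta$, and the other is at least $\eta+2\theta$. By Lemma A, on at least a $\theta\gamma$ fraction of $W^+$, the estimate $s_{W^+}$ differs from one of them by at least $\theta$. Hence
$$\frac{\theta^3\gamma}2\,\mu(W^+)\le\mathbb E\big[(s_{W^+}-s_W)^2\mathbf 1_{W^+}\big]+\mathbb E\big[(s_W-s_{W^-})^2\mathbf 1_W\big].$$
Sum this over $W$. Lemma C with all nodes marked bounds the sum of the first terms. Lemma C with only the root and the central nodes marked bounds the sum of the second terms. Thus $\sum_W\mu(W^+)=O(1/\gamma)$. ∎

### II.3 Proof of Theorem 2

For an internal node $W$ of $\mathcal T$, let $\alpha_W\le1/2$ be the conditional probability of its lighter child. Put $\ell=\sum_W\mu(W)$ and $S=\sum_W\mu(W)\alpha_W$. By the chain rule and Jensen's inequality, the entropy of the partition into leaves of $\mathcal T$ satisfies
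$$\mathrm{Ent}\le\sum_W\mu(W)\,\alpha_W\ln\frac e{\alpha_W}\le S\ln\frac{e\,\ell}S.$$
The right side increases with $\ell$, and with $S$ as long as $S\le\ell$. Substituting the bounds of Lemma 3 gives
$$\mathrm{Ent}=O(\lambda(\gamma)/\gamma).$$

Now run best-first growth for $T$ splits. If it stops earlier, no leaf is active and the error is at most $\varepsilon/2$. Otherwise, by (11), one of the splits has $\mu(W)\Gamma_W\le1/(4T)$. Consider the tree just before that split. By (10), each of its active leaves has $\Gamma=\Omega(\gamma^2)$. By the best-first choice, each therefore has mass at most $C_2/(\gamma^2T)$, for a constant $C_2$.

Let $P$ be the total mass of the current leaves that are internal nodes of $\mathcal T$. The leaves of $\mathcal T$ below them are no heavier than they are, so
$$P\ln(\gamma^2T/C_2)\le\mathrm{Ent}.$$
For $T\ge\exp(C\lambda(\gamma)/\gamma)$ with $C$ large enough, this gives $P\le\varepsilon/2$.

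Every remaining point lies in a leaf of $\mathcal T$ that is a node of the current tree. That region is inactive, so its majority label has conditional error at most $\varepsilon/2$. Refining a partition never increases the error of majority labels. The error is therefore at most $P+\varepsilon/2\le\varepsilon$, at this time and at all later times. ∎
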